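# The Number of Nonlinear Principal Components of a Linkage Disequilibrium Block

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many scores a nonlinear multivariate functional principal component analysis (NMFPCA) needs to reproduce error-free genetic markers. The links are unknown but monotone, the scores need not be centered, and the mean and component functions may take arbitrary values at the markers. Four scores exactly reproduce the genotypes of any block in complete linkage disequilibrium (LD), whatever its size. For $p$ such blocks with shared scores, the sharp bound is $4p$. When each haplotype is a mosaic of such a block's haplotypes with at most $b$ crossovers, the sharp bound for phased data is $3b+2$. For unphased data, no bound in terms of $b$ exists, even when $b=1$. Under the neutral coalescent with recombination rate $\rho$, an expected number of at most $4+8\rho\log(20/\varepsilon)$ scores achieves a relative error of about $\varepsilon$. Linear principal components require at least order $1/\varepsilon$ scores once the sample size and the mutation rate exceed $1/(2\varepsilon)$.

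*Key words and phrases:* Coalescent, Functional principal component, Linkage disequilibrium, Monotone rank, Unknown link function.

## 1. Introduction

This study aims to quantify the dimension reduction that an unknown link function can achieve on genetic markers. Zhong, Song and Zhu (accepted), hereafter ZSZ, regard the single-nucleotide polymorphisms (SNPs) in each LD block as a curve. They fit the genotype of subject $i$ at position $t$ of block $j$ by

$$
\widehat X_i(t)=\mu(t)+f_j\{\boldsymbol\xi_i^T\boldsymbol\phi(t)\},\qquad \boldsymbol\xi_i,\ \boldsymbol\phi(t)\in\mathbb R^K, \tag{1.1}
$$

where $f_j$ is unknown and all blocks share the score vector $\boldsymbol\xi_i$. With 100 blocks and $K=20$, they report smaller prediction errors than linear principal component analysis (PCA). Their theory takes the latent expansion as given. However, an LD block is produced by mutation and recombination on a genealogy, and this mechanism should determine $K$. We therefore ask how many nonlinear components an LD block has.

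Several difficulties arise. First, even without recombination, the linear rank of a block is unbounded. Second, a genotype is the sum of two haplotypes, and a nonlinear representation of the summands need not give one of the sum. Third, a lower bound must exclude every link and every way of sharing scores among blocks.

Existing work relates linear PCA to genealogies (McVean, 2009) and uses a known link to describe population structure (Hao et al., 2016). The closest mathematical results concern monotone rank (see Lienkaemper, 2023) and sign rank. Alon et al. (2016) showed that binary matrices of VC dimension one have sign rank at most three, which essentially settles the case of one phased block without recombination. Polynomial embeddings go back to Gale (1963) and Alon et al. (1985), and Chanpuriya et al. (2020) used them for networks of bounded degree. Gokhale et al. (2026) studied embeddings of ancestor relations in trees and more general hierarchies. These embeddings separate two values by one hyperplane. Genotypes require three ordered values to be separated by parallel hyperplanes, and we know of no earlier size-free bound for them.

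Our results, all for monotone links and unrestricted component functions, contribute in three respects. First, we obtain the sharp value $4p$ for $p$ blocks in complete LD, and show that a sample of order $p^2$ can already force nearly this many scores. Second, we show that recombination acts differently on phased and unphased data. The worst-case dimension of the former depends on the number of crossovers per haplotype, and that of the latter on the number of crossover positions in the whole sample. Third, under the standard neutral model, we prove that the link reduces the dependence on the accuracy $\varepsilon$ from at least $1/\varepsilon$ to at most $\log(1/\varepsilon)$.

The remainder of the paper proceeds as follows. Section 2 introduces the models, Section 3 constructs the scores, and Section 4 states the theoretical properties. Section 5 concludes. All proofs are in the Appendix.

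## 2. Model Setup

### 2.1 NMFPCA with Monotone Links

Let $\mathbf X=\{X_i(t)\}$ have $n$ rows, finitely many columns, and entries in $\{0,\dots,d\}$. Genotypes have $d=2$, and phased haplotypes, one per row, have $d=1$. A row *carries* SNP $t$ if $X_i(t)\ge1$. Following the least squares criterion of ZSZ, define

$$
\mathcal R_K(\mathbf X)=\inf\frac1n\sum_{i=1}^n\sum_t\{X_i(t)-\widehat X_i(t)\}^2,\qquad
\kappa(\mathbf X)=\min\{K:\mathcal R_K(\mathbf X)=0\}. \tag{2.2}
$$

The infimum is over all fits (1.1) with nondecreasing $f_j$. Write $\mathcal R_K^{\rm lin}$ for the same quantity with identity links.

Some shape restriction is necessary. Without one, we could make all products $\xi_i\phi(t)$ distinct and interpolate any data with $K=1$.

We relax two features of ZSZ. We do not limit the spline basis for $\mu$ and $\boldsymbol\phi$, so their values at the SNPs are arbitrary. We also do not require the scores or the link term to have mean zero, so $\mu$ is a free offset. Our lower bounds remain valid if these restrictions are restored. Our upper bounds use the relaxations.

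**Proposition 1.** *For $K\ge1$, the following statements are equivalent.*

*(a) $\kappa(\mathbf X)\le K$.*

*(b) Some fit (1.1) with nondecreasing links has all absolute errors below $1/2$.*

*(c) There are $\boldsymbol\xi_i,\boldsymbol\phi(t)\in\mathbb R^K$ such that*

$$
X_i(t)<X_{i'}(t)\quad\Longrightarrow\quad \boldsymbol\xi_i^T\boldsymbol\phi(t)<\boldsymbol\xi_{i'}^T\boldsymbol\phi(t). \tag{2.3}
$$

*(d) Some fit (1.1) is exact and uses one infinitely differentiable nondecreasing link for all blocks.*

Thus $\kappa$ is the columnwise monotone rank. By (2.3), it is subadditive over blocks of columns. It is also unchanged when the two alleles of a SNP are relabeled.

### 2.2 Complete LD and Mosaics

A *panel* is a finite set of binary haplotypes, called founders. It is in *complete LD* if no pair of SNPs shows all four gametes $00,01,10,11$. For polymorphic SNPs, this is the familiar condition $|D'|=1$. It holds in the absence of recombination and recurrent mutation (Hudson and Kaplan, 1985; Gusfield, 2002). After relabeling alleles so that one founder is identically zero, the sets of founders carrying the different SNPs are pairwise nested or disjoint.

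A block of $\mathbf X$ is in complete LD if each of its rows is a sum of $d$ founders, repetitions allowed, from one such panel.

A *mosaic with $b$ crossovers* copies a founder on each of $b+1$ consecutive stretches of SNPs (cf. Li and Stephens, 2003). Crossover positions may differ among haplotypes.

### 2.3 Coalescent with Recombination

We use the ancestral recombination graph on $[0,1]$ (Griffiths and Marjoram, 1997), started from $2n$ haplotypes. Backward in time, each pair of lineages merges at rate one. Each lineage splits at rate $\rho/2$ at a uniform position, with positions to the left following one parent and those to the right following the other. Mutations occur on each lineage at rate $\theta/2>0$, at uniform positions.

The genealogy at each position is a Kingman (1982) coalescent. Let $\mathbf H$ be the haplotype matrix at the polymorphic sites, and let row $i$ of $\mathbf X$ be the sum of rows $2i-1$ and $2i$ of $\mathbf H$. Two haplotypes differ at $\theta$ sites on average, so by exchangeability the expected total variation is $E\mathcal R_0(\mathbf X)=\theta(1-1/n)$.

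## 3. Construction of the Scores

We first consider a block in complete LD. Arrange its distinct nonempty carrier sets by inclusion into a tree, below an added root of depth zero. Attach each founder as a new leaf to the smallest carrier set containing it, or to the root if there is none. Give the nonroot nodes $u$ distinct positive integer labels $\sigma_u$. For a small $\eta>0$, put

$$
z(v)=\sum_u\sigma_u\,\eta^{(d+1)^{{\rm depth}(u)}}, \tag{3.4}
$$

where $u$ runs over the nonroot nodes on the path from the root to $v$, including $v$.

Let $c_t$ be the value of $z$ at the carrier set of SNP $t$. If subject $i$ has founders $h_1,\dots,h_d$, define scores and components by

$$
P_i(c)=\prod_{a=1}^d\{c-z(h_a)\}^2=c^{2d}+\sum_{k=1}^{2d}\xi_{ik}c^{k-1},\qquad
\boldsymbol\phi(t)=-(1,c_t,\dots,c_t^{2d-1})^T. \tag{3.5}
$$

For a SNP without carriers, set $\boldsymbol\phi(t)=\mathbf 0$. Hence the four scores of a diploid subject are the coefficients of a quartic whose double roots represent the subject's two haplotypes.

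Next, consider phased mosaics, and number the SNPs $t=1,\dots,m$ along the chromosome. Label the founders by integers in the leaf order of the tree, so that every carrier set is an interval. Choose a polynomial $q_t$ of degree at most two that is positive at the carriers of $t$ and negative at the other founders.

Suppose haplotype $i$ copies founders $y_0,\dots,y_b$, with crossovers at half-integers $\tau_1\le\dots\le\tau_b$. Unused crossovers are placed at $m+1/2$. For large $M$, put

$$
F_{it}=\sum_{a=0}^b M^{at-\tau_1-\cdots-\tau_a}\,q_t(y_a). \tag{3.6}
$$

The scores are the $3b+2$ numbers $M^{-\tau_1-\cdots-\tau_a}y_a^k$, for $0\le a\le b$, $0\le k\le2$ and $(a,k)\ne(0,0)$. For each $t$, $F_{it}$ is an affine function of them. Selecting one term through exponential weights is a standard device for sign rank.

## 4. Theoretical Properties

**Theorem 1.** *(Blocks in complete LD) If $\mathbf X$ consists of $p$ blocks in complete LD, then $\kappa(\mathbf X)\le2dp$. For every $d$ and $p$, equality holds for some such matrix. In particular, the sharp bound for genotypes is $4p$.*

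The bound does not involve the numbers of subjects, SNPs or founders. It also has a consequence for likelihood methods. Suppose a cumulative logit or probit factor model with SNP-specific cutpoints is fitted to these genotypes, with $K\ge4p$ and the scores treated as parameters. Rescaling (2.3) sends the likelihood to one, so no maximum likelihood estimator exists.

Our example of equality has exponentially many subjects. The next result shows that far fewer give almost the same conclusion.

**Theorem 2.** *(Polynomial sample size) For each $\delta\in(0,1)$, there are constants $k$ and $C$ with the following property. Let each of $p$ blocks have $k$ founders, each carrying one private SNP. Let every subject draw two founders per block, with all draws independent and uniform. If $n\ge Cp^2$, then*

$$
P\{\kappa(\mathbf X)\le(4-\delta)p\}\le e^{-np/2}.
$$

In this population, sharing scores across blocks saves almost nothing. We now allow recombination.

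**Theorem 3.** *(Phased mosaics) If every row of $\mathbf H$ is a mosaic with at most $b$ crossovers of one panel in complete LD, then $\kappa(\mathbf H)\le3b+2$. The bound is attained for every $b\ge0$.*

**Theorem 4.** *(Unphased mosaics) Let every row of $\mathbf X$ be the sum of two mosaics of one panel in complete LD, with all crossovers located among $B$ positions. Then $\kappa(\mathbf X)\le4(B+1)$. For every $B\ge1$, there is such a matrix with $\kappa(\mathbf X)\ge B$ in which each haplotype has at most one crossover.*

In the last example, five scores reproduce the haplotypes, while their pairwise sums need arbitrarily many. Therefore, Theorem 1 cannot be deduced by adding representations of haplotypes.

The remaining results concern the model of Section 2.3.

**Theorem 5.** *(Exact fits under the coalescent) Fix $\theta>0$ and let $n\to\infty$.*

*(a) Let $\mathbf X$ consist of a fixed number $p$ of independent blocks with $\rho=0$, and let the samples be nested. Almost surely, $\kappa(\mathbf X)=4p$ for all large $n$, and $\liminf_n\mathcal R_{4p-1}(\mathbf X)>0$.*

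*(b) For one block with fixed $\rho$ and any $\delta>0$, with probability tending to one,*

$$
\kappa(\mathbf H)\le(3+\delta)\frac{\log\log n}{\log\log\log n}.
$$

Part (a) shows that four is the typical dimension of a nonrecombining block in large samples, as well as the worst case.

**Theorem 6.** *(Nonlinear and linear approximation) Consider one block with $\rho\ge0$, and let $0<\varepsilon<1$.*

*(a) For all $n$ and $\theta$, there is a random $K$, depending on the ancestral graph, such that*

$$
E\mathcal R_K(\mathbf X)\le\varepsilon\theta,\qquad EK\le4+8\rho\log(20/\varepsilon).
$$

*(b) If $\min(n,\theta)\ge1/(2\varepsilon)$, then every random $K$ with $E\mathcal R^{\rm lin}_K(\mathbf X)\le\varepsilon\theta$ satisfies*

$$
EK\ge\frac1{96\varepsilon}-1.
$$

Since $E\mathcal R_0=\theta(1-1/n)$, the number $\varepsilon$ is essentially the unexplained fraction of variation. For fixed $\rho$, the link therefore gives an exponential improvement. The linear bound comes from recent mutations, which are carried by many small groups of subjects. A link absorbs this branching at no cost in dimension, and in part (a) additional scores are spent only on recombination.

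## 5. Concluding Remarks

We have characterized the dimension of genetic markers under NMFPCA with monotone links. It is at most four per block in complete LD, this value is sharp, and recombination affects phased and unphased data differently.

The upper bounds concern representation. Construction (3.4) uses widely separated scales, and we make no claim about numerical stability, genotyping error, or fits with few spline knots. Two questions remain open: the best constant between $B$ and $4(B+1)$ in Theorem 4, and whether the logarithm in Theorem 6(a) is necessary.

## Appendix: Proofs

### A.1 Proof of Proposition 1

If (a) holds, some fit has a sum of squared errors below $1/4$, which gives (b). Under (b), $X_i(t)<X_{i'}(t)$ implies $\widehat X_i(t)<\widehat X_{i'}(t)$, and monotonicity gives (c). Clearly (d) implies (a).

Assume (c). Columns with $\boldsymbol\phi(t)=\mathbf 0$ are constant and can be fitted by $\mu(t)$. Add to all scores a large common vector that is orthogonal to none of the remaining $\boldsymbol\phi(t)$. This preserves (2.3) and places the indices $\boldsymbol\xi_i^T\boldsymbol\phi(t)$ of each remaining column in a compact interval not containing zero.

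Multiply the $\boldsymbol\phi(t)$ by positive constants to make these intervals disjoint. If column $t$ has the $r$th interval from the left, set $f\{\boldsymbol\xi_i^T\boldsymbol\phi(t)\}=X_i(t)+rd$ and $\mu(t)=-rd$. By (2.3), this defines a nondecreasing function on a finite set. It has a smooth nondecreasing extension, which proves (d). ∎

### A.2 A Lower Bound

The following argument is a linear analogue of the van Kampen–Flores argument (see Matoušek, 2003). Frick et al. (2026) develop topological bounds for sign rank in general.

**Lemma 1.** *Select $g\ge1$ disjoint groups of $2d+1$ SNPs and $e\ge0$ further SNPs. Call a set of selected SNPs admissible if it has at most $d$ members in each group. Suppose that, for every admissible set, some row carries exactly that set among the selected SNPs. Then $\kappa\ge2dg+e$.*

*Proof.* Suppose (2.3) holds with $K<2dg+e$. For each selected $t$, there is an affine function $F_t(\boldsymbol\xi)=\boldsymbol\xi^T\boldsymbol\phi(t)-\gamma_t$ that is positive at carriers and negative at noncarriers. The space

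$$
\mathcal D=\Big\{\boldsymbol\lambda:\sum_t\lambda_t\boldsymbol\phi(t)=\mathbf 0\Big\}
$$

has dimension at least $(2d+1)g+e-K>g$.

Map $\boldsymbol\lambda\in\mathcal D$ to the vector of its $g$ within-group medians. This map is continuous and odd. By the Borsuk–Ulam theorem, it vanishes at some $\boldsymbol\lambda\ne\mathbf 0$. Both $\{t:\lambda_t>0\}$ and $\{t:\lambda_t<0\}$ are then admissible.

The function $\sum_t\lambda_tF_t$ is constant. However, it is positive at a row carrying exactly the first set and negative at a row carrying exactly the second. This is a contradiction. ∎

### A.3 Proof of Theorem 1

For the upper bound, it suffices to treat one block. Fix a SNP $t$ whose carrier set has depth $D$, and put $E_t=(d+1)^{D+1}$. Regard $z(h)-c_t$ as a polynomial in $\eta$. Its *order* is the smallest exponent with a nonzero coefficient.

If founder $h$ carries $t$, it lies strictly below the carrier set, and the order is exactly $E_t$. Otherwise, the two paths from the root first differ at some depth $j\le D$. Because the labels are distinct, the order is then $(d+1)^j\le E_t/(d+1)$.

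Consequently, if $X_i(t)=g$, the order of $\prod_a\{c_t-z(h_a)\}$ lies in

$$
\Big[gE_t,\ gE_t+\frac{d-g}{d+1}E_t\Big]\subset\big[gE_t,(g+1)E_t\big).
$$

There are finitely many subjects and SNPs. Hence, for sufficiently small $\eta$, $X_i(t)<X_{i'}(t)$ implies $P_i(c_t)>P_{i'}(c_t)$. Since $\boldsymbol\xi_i^T\boldsymbol\phi(t)=c_t^{2d}-P_i(c_t)$, condition (2.3) holds with $K=2d$.

For equality, give each block a zero founder and $2d+1$ founders with one private SNP each. Include all combinations of $d$ founders per block, and apply Lemma 1 with $g=p$ and $e=0$. ∎

### A.4 Proof of Theorem 2

Let $k\ge4$, $N=kp$ and $K=\lfloor(4-\delta)p\rfloor$. If $\kappa\le K$, there are affine functions $F_1,\dots,F_N$ on $\mathbb R^K$ that are positive at carriers and negative at noncarriers. Perturb them so that any $K+1$ of $1,F_1,\dots,F_N$ are linearly independent.

Let $\mathcal S$ be the family of sets $\{t:F_t(\boldsymbol\xi)>0\}$ of size at most $2p$, as $\boldsymbol\xi$ ranges over the open cells of the hyperplane arrangement. The set of SNPs carried by each subject belongs to $\mathcal S$.

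*Step 1: the size of $\mathcal S$.* We use the sampling argument of Clarkson and Shor (1989). Retain each $F_t$ independently with probability $1/2$. A vertex of the arrangement at which at most $2p$ functions are positive is a vertex of the polyhedron $\{F_t\le0\text{ for all retained }t\}$ with probability at least $2^{-K-2p}$.

By the upper bound theorem, a $K$-dimensional polytope with at most $N+1$ facets has at most $2\binom{N+1}{\lfloor K/2\rfloor}$ vertices (Matoušek, 2002, Section 5.5). This applies to our polyhedron after one additional cut. Every cell has a vertex, and every vertex touches $2^K$ cells. Using $\binom{N+1}{j}\le k^j(2p)^j/j!\le k^je^{2p}$, we obtain

$$
|\mathcal S|\le2^{2K+2p+1}\binom{N+1}{\lfloor K/2\rfloor}\le C_0^p\,k^{(2-\delta/2)p},\qquad C_0=2^{11}e^2.
$$

A random subject carries exactly a given set with probability at most $(2/k^2)^p$. Choose $k$ so that $2C_0k^{-\delta/2}\le e^{-1}$. For fixed $\mathcal S$, the probability that the sets of all $n$ subjects belong to $\mathcal S$ is then at most $e^{-np}$.

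*Step 2: the number of families.* By Cramer's rule, the signs of the maximal minors of the coefficient matrix of $1,F_1,\dots,F_N$ determine the signs at all vertices, and hence determine $\mathcal S$. These minors are at most $2^{N+1}$ polynomials of degree at most $K+1$ in $V=(K+1)N$ variables.

Warren (1968) showed that $J\ge V$ polynomials of degree at most $D$ in $V$ variables have at most $(4eDJ/V)^V$ sign patterns without zeros. Thus there are at most $\exp(C_1p^3)$ families, with $C_1$ depending only on $k$. A union bound completes the proof with $C=2C_1$. ∎

### A.5 Proof of Theorem 3

Consecutive exponents in (3.6) differ by $t-\tau_a$. The largest exponent therefore occurs at $a(t)=\#\{a:\tau_a<t\}$, and it exceeds all others by at least $1/2$. For large $M$, every $F_{it}$ has the sign of $q_t(y_{a(t)})$. This is positive exactly when haplotype $i$ carries $t$, so (2.3) holds with $3b+2$ scores.

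For equality, take disjoint founder groups $C_0,\dots,C_b$. Each contains four founders, three of which have one private SNP each. For $a<b$, add a SNP $e_a$ carried exactly by $C_a$. This panel is in complete LD. Order the SNPs as the triple of $C_0$, then $e_0$, then the triple of $C_1$, then $e_1$, and so on.

A mosaic that copies a member of $C_a$ on the $a$th triple can carry any one SNP of that triple, or none. Placing the next crossover just before or just after $e_a$ chooses the allele at $e_a$ freely. Include all these mosaics. Lemma 1, with $d=1$, $g=b+1$ and $e=b$, gives $\kappa\ge3b+2$. ∎

### A.6 Proof of Theorem 4

Cutting at the $B$ positions gives at most $B+1$ blocks in complete LD, so the upper bound follows from Theorem 1.

For the lower bound, take $L=B+1$ consecutive groups of $w=L^L$ SNPs. For $1\le\ell\le L$ and $0\le y\le w$, let founder $(\ell,y)$ carry the first $y$ SNPs of group $\ell$ and all SNPs of later groups. These founders form a chain under inclusion, so the panel is in complete LD. It contains the all-zero and all-one haplotypes.

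Subject $(\ell,y)$ has the following two haplotypes. The first copies founder $(\ell,y)$ through group $\ell$ and the all-zero founder afterward. The second copies the all-one founder before group $\ell$ and founder $(\ell,y)$ from that group on. Each has at most one crossover, at a group boundary. The genotype is 1 outside group $\ell$. Within group $\ell$, it is 2 at the first $y$ SNPs and 0 at the others.

Suppose (2.3) holds with $K$ scores. An affine rescaling of each column of indices gives a matrix $\mathbf F$ of rank $r\le K+1$ whose entries lie in $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$ for genotypes 0, 1 and 2, respectively.

Choose $r$ columns of $\mathbf F$ that span a parallelepiped of maximal volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$.

Assume $r<L$. Some group $\ell$ then contains none of the chosen columns. On those columns, the $w+1$ subjects $(\ell,y)$ give points in $(-1,1)^r$. Divide this cube into $r^r<w+1$ cubes of side $2/r$. Two subjects $y<y'$ fall in the same cube, so their rows of $\mathbf F$ differ by at most 2 in every column.

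At the $y'$th SNP of group $\ell$, however, their genotypes are 0 and 2, so their entries differ by more than 2. This contradiction gives $K+1\ge L$, that is, $K\ge B$. ∎

### A.7 Proof of Theorem 5

*(a)* The upper bound is Theorem 1. In each block, consider the infinite Kingman coalescent at the time when it has six lineages.

Forward in time, the share of lineages descending from any one of the six follows a Pólya urn and has a positive limit. The time spent with $j$ lineages is exponential with mean $2/\{j(j-1)\}$, independently over $j$ and of the urn. Hence each of the six subtrees almost surely has infinite length and contains a mutation.

Take the oldest mutation in each of the five subtrees of largest frequency. Their carrier sets are disjoint. Each has positive frequency, as does the complement of their union, because every clade of the Kingman coalescent does.

By exchangeability and de Finetti's theorem, the haplotype types are conditionally independent and identically distributed. The blocks are independent. Thus each of the $16^p$ admissible patterns of Lemma 1 has a positive limiting frequency among subjects. Let $\pi>0$ be the smallest of these frequencies.

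The sample contains $\{\pi+o(1)\}n$ disjoint subsamples, each showing all patterns. By Lemma 1 and Proposition 1, any fit with $4p-1$ scores makes an error of at least $1/2$ in each subsample. Therefore $\liminf_n\mathcal R_{4p-1}\ge\pi/4$.

*(b)* Let $\tau$ be the first time the graph has one lineage, and let $R$ be the number of splits before $\tau$. For fixed $\rho$, it is known that $E\tau=O(1)$ and $ER=O(\log n)$ (Ethier and Griffiths, 1990; Griffiths and Marjoram, 1997).

Take as founders all paths from a sampled haplotype to the root at time $\tau$. A mutation at position $x$ on an edge determines a terminal path, consisting of that edge and the route that position $x$ follows from it to the root. Assign the mutation to the founders that end with this terminal path. Two sets of paths with prescribed endings are nested or disjoint, so this panel is in complete LD.

Each sampled haplotype is a mosaic of the paths followed by its positions. It changes path at $x$ only if a lineage carrying its position $x$ splits at $x$. Call such a split a *breakpoint* of the haplotype. The ancestral material of one haplotype always has total length one, so its breakpoints arrive as a Poisson process of rate $\rho/2$.

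Fix $T$. Suppose that $\tau\le T$ and that some haplotype has more than $b$ breakpoints before $\tau$. Its first breakpoint is one of the $R$ splits. Its later breakpoints are those of a full haplotype placed on the lineage just below that split. Applying the strong Markov property at each split gives

$$
P(\text{some haplotype has more than }b\text{ breakpoints before }\tau)\le P(\tau>T)+ER\,\frac{(\rho T/2)^b}{b!}.
$$

For $b=\lceil(1+\delta/4)\log\log n/\log\log\log n\rceil$, the last term tends to zero. Let $T\to\infty$ and apply Theorem 3. ∎

### A.8 Proof of Theorem 6

*(a) Step 1: choosing windows.* Let $T_x$ be the time to the most recent common ancestor of the whole sample at position $x$. For a set $A$ of haplotypes, let $S(A)$ be the set of positions $x$ at which, before $T_x$, a lineage carrying position $x$ of some member of $A$ splits at $x$.

Write $a_k=\sum_{j\le k}1/j$. In a Kingman tree with $2n$ leaves, the paths from $k$ given leaves to the root have a union of expected length

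$$
2a_{k-1}+2\Big(1-\frac1{2n}\Big)-2\Big(1-\frac1k\Big)=2a_k-\frac1n .
$$

Splits with position in $dx$ occur at rate $(\rho/2)\,dx$ on each lineage. Thus, for an interval $J$,

$$
E|S(A)\cap J|=\rho|J|\Big(a_{|A|}-\frac1{2n}\Big). \tag{A.1}
$$

Let $k=\min(2n,\lfloor49/\varepsilon^2\rfloor)$ and $S=S(\{1,\dots,k\})$. Divide $[0,1]$ into $Q=\lfloor\rho\rfloor+1$ equal intervals, and cut these further at $S$ into open windows. Set $K=4(Q+|S|)$. By (A.1),

$$
EK\le4(1+\rho+\rho a_k)\le4+8\rho\log(20/\varepsilon).
$$

Call haplotype $h$ *good* for one of the $Q$ intervals $J$ if $S(\{h\})\cap J\subset S$. The first $k$ haplotypes are always good. For any other haplotype, taking a difference in (A.1) gives

$$
P(h\text{ is not good for }J)\le\frac{\rho|J|}{k+1}\le\frac{\varepsilon^2}{49}.
$$

*Step 2: complete LD within windows.* Let $W\subset J$ be a window and put $T_*=\min_{x\in W}T_x$. Follow a good haplotype backward in time. A single lineage carries its whole window until the first split at some $x\in W$. Since $x\notin S$, goodness prevents this split from occurring before $T_x\ge T_*$.

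Thus every good haplotype has a single ancestral line on $W$ up to time $T_*$. These lines have all merged by then. The good haplotypes therefore have the same tree throughout $W$, and together with the zero haplotype they form a panel in complete LD.

*Step 3: the error.* On each $J$, replace a subject's genotype by zero if either haplotype is not good for $J$. By Theorem 1, $K$ scores reproduce the modified matrix exactly.

Given the graph, the expected value of $\sum_{t\in J}X_i(t)^2\le2\sum_{t\in J}X_i(t)$ is at most $2\theta\int_JT_x\,dx$. Moreover,

$$
ET_x^2\le4+\sum_{j\ge2}\frac{4}{j^2(j-1)^2}<6.
$$

A subject is modified on a given $J$ with probability at most $2\varepsilon^2/49$. The Cauchy–Schwarz inequality gives

$$
E\mathcal R_K\le2\theta\sqrt{2\varepsilon^2/49}\,\sqrt6<\varepsilon\theta.
$$

*(b)* Put $s=2\varepsilon$, so that $\theta s\ge1$ and $ns\ge1$. Continue the graph above its root if necessary. Let $\mathbf Y$ be the genotype matrix of all mutations younger than $s$, including monomorphic ones.

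Deleting columns cannot increase $\mathcal R_K^{\rm lin}$, and adding constant columns does not change it. The mean contributes at most one to the rank of a fit. The Eckart–Young theorem and the Cauchy–Schwarz inequality therefore give

$$
n\mathcal R_K^{\rm lin}(\mathbf X)\ge{\rm tr}(\mathbf Y\mathbf Y^T)-\sqrt{K+1}\,\|\mathbf Y\mathbf Y^T\|_F. \tag{A.2}
$$

Each haplotype carries $\theta s/2$ of these mutations on average, so $E\,{\rm tr}(\mathbf Y\mathbf Y^T)\ge n\theta s$.

Let $N_{hh'}$ count the mutations shared by haplotypes $h$ and $h'$. For $h\ne h'$, given the graph, $N_{hh'}$ is Poisson with mean $(\theta/2)\int_0^1(s-T_x^{hh'})_+\,dx$. Here the pairwise coalescence time $T_x^{hh'}$ is standard exponential, so its density is at most one. Jensen's inequality yields

$$
EN_{hh'}^2\le\frac{\theta s^2}{4}+\frac{\theta^2s^3}{12}\le\frac{\theta^2s^3}{3}.
$$

On the diagonal, $EN_{hh}^2=\theta s/2+\theta^2s^2/4\le3\theta^2s^2/4$. Each entry of $\mathbf Y\mathbf Y^T$ is a sum of four of these counts. Hence

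$$
E\|\mathbf Y\mathbf Y^T\|_F^2\le4\Big(\frac43n^2\theta^2s^3+\frac32n\theta^2s^2\Big)\le12n^2\theta^2s^3.
$$

Taking expectations in (A.2) and using the Cauchy–Schwarz inequality again, we obtain

$$
E\mathcal R_K^{\rm lin}\ge\theta s\Big\{1-\sqrt{12s(EK+1)}\Big\}.
$$

If the left side is at most $\varepsilon\theta=\theta s/2$, then $EK+1\ge1/(48s)=1/(96\varepsilon)$. ∎

## References

Alon, N., P. Frankl, and V. Rödl (1985). Geometrical realization of set systems and probabilistic communication complexity. *Proceedings of FOCS*.

Alon, N., S. Moran, and A. Yehudayoff (2016). Sign rank versus VC dimension. *Proceedings of COLT*.

Chanpuriya, S., C. Musco, K. Sotiropoulos, and C. Tsourakakis (2020). Node embeddings and exact low-rank representations of complex networks. *Advances in Neural Information Processing Systems* 33.

Clarkson, K. L. and P. W. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4, 387–421.

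Ethier, S. N. and R. C. Griffiths (1990). On the two-locus sampling distribution. *Journal of Mathematical Biology* 29, 131–159.

Frick, F., K. Hosseini, and A. Vasileuski (2026). A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510.

Gale, D. (1963). Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics* 7, 225–232.

Gokhale, P., P. Indyk, Y. Liu, S. Silwal, T. C. Wang, and H. Xu (2026). Compact geometric representations of hierarchies. arXiv:2606.18520.

Griffiths, R. C. and P. Marjoram (1997). An ancestral recombination graph. In *Progress in Population Genetics and Human Evolution*, 257–270. Springer.

Gusfield, D. (2002). Haplotyping as perfect phylogeny: conceptual framework and efficient solutions. *Proceedings of RECOMB*.

Hao, W., M. Song, and J. D. Storey (2016). Probabilistic models of genetic variation in structured populations applied to global human studies. *Bioinformatics* 32, 713–721.

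Hudson, R. R. and N. L. Kaplan (1985). Statistical properties of the number of recombination events in the history of a sample of DNA sequences. *Genetics* 111, 147–164.

Kingman, J. F. C. (1982). The coalescent. *Stochastic Processes and their Applications* 13, 235–248.

Li, N. and M. Stephens (2003). Modeling linkage disequilibrium and identifying recombination hotspots using single-nucleotide polymorphism data. *Genetics* 165, 2213–2233.

Lienkaemper, C. (2023). Using oriented matroids to find low rank structure in presence of nonlinearity. arXiv:2312.17365.

Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer.

Matoušek, J. (2003). *Using the Borsuk–Ulam Theorem*. Springer.

McVean, G. (2009). A genealogical interpretation of principal components analysis. *PLoS Genetics* 5, e1000686.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 167–178.

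Zhong, Q., X. Song, and H. Zhu (accepted). Functional joint models for imaging genetic data. *Statistica Sinica*, doi:10.5705/ss.202023.0152.
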